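# Numbering without Counting: Deterministic Liftings of Tree-Structured Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hayes and Sinclair used a lifting to speed up a Markov chain that samples a leaf of a large tree from approximate subtree counts. We ask whether the same information suffices to *number* the leaves, with no randomness at all. Let the tree have depth $n$ and $N$ leaves, and let the estimates be fixed and correct to within a polynomial factor. We give a deterministic one-to-one labelling, computed and inverted in time $\mathrm{poly}(n/\varepsilon)$, under which all but $\varepsilon N$ leaves have labels in $\{0,\ldots,N-1\}$. This is possible even though no deterministic polynomial-time algorithm can estimate $N$ accurately. No estimates are needed for a family that grows from a single element through nested sets with polynomially bounded ratios, each carrying a rapidly mixing chain of explicit involutions. Examples are matroid bases, matchings and linear extensions. For all these families we obtain deterministic prefix codes within $\varepsilon$ bits of the optimal average length. Any two such families of equal size are related by an exact bijection computable in average polynomial time, in Levin's sense. Query lower bounds show that the exceptional leaves cannot be avoided.

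## 1 Introduction

### 1.1 Background and motivation

Let $T$ be a binary tree with $N$ leaves, all at depth $n$, and let $N_v$ be the number of leaves below node $v$. Exact knowledge of the $N_v$ solves two classical problems [23]. One is to sample a leaf uniformly. The other is to *rank* and *unrank*, that is, to translate in both directions between leaves and the integers $0,\ldots,N-1$.

Now suppose that we have only estimates $\widetilde N_v$, correct to within ratio $1+\delta$. Sinclair and Jerrum [21] showed that sampling survives, even for polynomially large $\delta$, by running a random walk on $T$ with edge weights $\widetilde N_v$. Hayes and Sinclair [9] treated this walk as a flow, and accelerated it for small $\delta$ by a lifting in which the particle remembers its direction. Their lifting replaces most of the random choices between up and down by information kept in the state.

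It is natural to take this to the limit. If every *unit* of flow is given its own states, then a step of the walk becomes a permutation, and a sequence of steps carries leaves one-to-one to numbered positions. This suggests the question of the present paper: *does ranking also survive the passage from exact to approximate counts?*

There are two reasons to expect that it does not. First, the usual method reserves an interval of labels for each subtree. With inexact counts it must leave slack at every level, and the slack compounds. For constant $\delta$, even looking $\log n$ levels ahead gives labels as large as $2^{\Theta(n/\log n)}N$. Second, the estimates cannot be sharpened without randomness. When $\delta=1$, a deterministic polynomial-time algorithm cannot determine $N$ to within ratio $1.4$ (see Section 6), so it does not know where its labels should stop.

### 1.2 Results

We show that ranking does survive, apart from an arbitrarily small fraction of exceptions. Our results hold for sets $X\subseteq\{0,1\}^n$, of size $N$, of three kinds (defined in Section 2.1):

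- the leaves of a *tree* with fixed estimates and $\delta\le\mathrm{poly}(n)$;
- the top of a *ladder* of nested sets with rapidly mixing chains, such as the bases of a matroid, the matchings of a graph or the linear extensions of a partial order;
- a *dense set*, with a membership test and $N\ge 2^n/\mathrm{poly}(n)$.

The main result is an almost perfect numbering (Theorem 5.1). For each $\varepsilon>0$ there is an injection $\rho:X\to\mathbb N$, computed and inverted deterministically in worst-case time $\mathrm{poly}(n/\varepsilon)$, such that
$$\rho(x)<N\qquad\text{for all but }\varepsilon N\text{ elements }x\in X .$$
The algorithm is not given $N$ and does not learn it. Probing the labels does not reveal $N$, because the few labels probed may all be exceptional. The contrast is sharpest for matroids given by an independence oracle, where any deterministic polynomial-time estimate of $N$ can be wrong by a factor $2^{\Omega(n/\log^2n)}$ [3].

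There are two consequences. Any two of our families that have the same size are related by an *exact* bijection which, for every $\varepsilon$ at once, takes time $\mathrm{poly}(n/\varepsilon)$ on all but an $\varepsilon$ fraction of inputs (Theorem 5.4). In particular, the single number $N$ is enough for exact ranking and unranking in average polynomial time. Each family also has a deterministic prefix code, with encoding and decoding time $\mathrm{poly}(n/\varepsilon)$, whose average length is within $\varepsilon$ of that of the Huffman code (Theorem 5.5). This length is less than $\log_2N+0.087+\varepsilon$.

The exceptions are necessary, already for trees with $\delta=1$ (Theorem 6.1). With $q$ queries, an $\Omega(1/q)$ fraction of the leaves must be exceptional on some tree, even if $N$ is given. If $N$ is not given, then with polynomially many queries some leaf must receive a label of size $2^{\Omega(n/\log n)}N$.

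The proof has two halves. The lifted chain transports almost all of $X$ to a set of integers of inverse polynomial density. A local procedure then packs this set into an initial segment without knowing its size. For ladders, the estimates needed to build the chain are learned along the way: the encoder uses the object as its source of randomness, and the decoder uses the label.

### 1.3 Related work

Liftings were studied in general by Chen, Lovász and Pak [4]. For sampling in the tree model, Golowich, Moitra and Rohatgi [8] recently showed that nearly quadratically many queries are needed at constant $\delta$.

Goldberg and Sipser [7] introduced the complexity-theoretic study of compression and ranking. Ranking in lexicographic order is as hard as exact counting, so our labels follow no prescribed order. The closest results to ours are those of Trevisan, Vadhan and Zuckerman [22]. They compress samplable self-reducible families to average length $\log_2N+5$ by *randomized* algorithms. They compress dense sets with $k=\log_2 N=n-O(\log n)$ deterministically, to length $k+\mathrm{polylog}(n-k)$. Hirahara, Lu and Nanashima [10] obtain overhead $O(\log n)$, using private randomness, for any source whose next bits can be predicted. Theorem 5.5 removes the randomness for trees and ladders, and reduces the overhead for dense sets to the optimum plus $\varepsilon$. We know of no earlier result like Theorem 5.1 or 5.4 that does not rely on accurate deterministic counting.

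Several of our tools are borrowed. Neal [16] showed how to view a Markov chain simulation as a permutation of an enlarged space. Our lifting is a replacement product [18], and we accelerate it by the derandomized squaring of Rozenman and Vadhan [19], a variant of Reingold's method [17]. The packing step is an explicit form of the approximate sorting used in the AKS network [1], in particular Chvátal's two-round separators [5]. For ladders we use simulated tempering [15] and the shifted rounding of Saks and Zhou [20]; rounding is used for a similar purpose in [7, 22, 10].

## 2 Preliminaries

We write $[M]=\{0,\ldots,M-1\}$, identify $\{0,1\}^n$ with $[2^n]$, and assume $n\ge2$. Accuracy parameters lie in $(0,\frac12)$. An oracle call costs one step. All polynomial bounds in our hypotheses are known to the algorithms.

### 2.1 Families and labellings

Throughout, $X\subseteq\{0,1\}^n$ is nonempty and $N=|X|$.

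**Trees.** For a string $v$, let $N_v$ be the number of elements of $X$ with prefix $v$. The strings with $N_v>0$ form a tree with root $r$. As in [9], an oracle supplies numbers
$$(1+\delta)^{-1}N_v\le\widetilde N_v\le(1+\delta)N_v ,$$
which are exact at the leaves. They are fixed rationals of polynomial length, and $\delta\le\mathrm{poly}(n)$. Put $K=\lceil(1+\delta)^2\rceil$. Let $c_v=1$ at leaves and $c_v=\lfloor(1+\delta)\widetilde N_v\rfloor$ elsewhere, so that
$$N_v\le c_v\le KN_v. \tag{1}$$

**Ladders.** A ladder is a sequence $\{x_0\}=X_0\subseteq X_1\subseteq\cdots\subseteq X_m=X$, with $x_0$ known and membership in each $X_i$ decidable in polynomial time. Write $N_i=|X_i|$. For some $\kappa=\mathrm{poly}(n)$ we require $1\le m\le\kappa$ and $N_i\le\kappa N_{i-1}$. Each $X_i$ must also carry a list of polynomial-time involutions such that the chain which applies a random one has spectral gap at least $1/\kappa$. The lists have a common polynomial length. No estimates of the $N_i$ are given.

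Here are three examples.

1. *Bases of a matroid*, given by an independence oracle. Let $x_0$ be a basis, and let $X_i$ consist of the bases that use only $x_0$ and the first $i$ other elements. A single exchange takes any member of $X_i\setminus X_{i-1}$ into $X_{i-1}$, so $N_i\le nN_{i-1}$. The bases-exchange walk has gap at least $1/n$ [2].
2. *Matchings of a graph* with $n$ edges. Let $X_i$ consist of the matchings within the first $i$ edges, so that $N_i\le2N_{i-1}$. The chain of [12] has inverse polynomial gap.
3. *Linear extensions* of a partial order whose elements are numbered along one extension $x_0$. Let $X_i$ consist of the extensions that agree with $x_0$ after position $i$, so that $N_i\le iN_{i-1}$. Adjacent transpositions give an inverse polynomial gap [13].

In the first two examples we use the $n^2$ involutions $x\mapsto x\triangle\{e,f\}$. The cited chains are symmetric and change at most two coordinates, so this loses at most a factor $n^2$ in the gap. In all three examples, a move that would leave $X_i$ is suppressed.

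**Dense sets.** Here $X$ has a polynomial-time membership test and $N\ge2^n/\mathrm{poly}(n)$.

We call a family of any of these three kinds *admissible*. Given $N_0$, we can in time $\mathrm{poly}(n,N_0)$ either list an admissible family or conclude that $N\ge N_0$. This is done by depth-first search, breadth-first search or exhaustive search, respectively.

**Two intermediate goals.** To *invert* an injection into $\mathbb N$ means to find the preimage of a given integer or report that there is none. The time may also depend polynomially on the length of that integer.

A *sparse labelling* with accuracy $\xi$ is an injection $\phi:X\to\mathbb N$, computed and inverted deterministically in time $\mathrm{poly}(n/\xi)$, such that $\phi(x)<GN$ for all but $\xi N$ elements. Here $G=\mathrm{poly}(n/\xi)$ is a known integer.

A *frugal estimator* with accuracy $\xi$ is a randomized algorithm that runs in time $\mathrm{poly}(n/\xi)$, reads a variable number $b$ of random bits, and outputs $\widehat N\ge 0$. A run is *good* if
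$$2^b\le\xi N\qquad\text{and}\qquad|\widehat N-N|\le\xi N .$$
We require that the run be good with probability at least $1-\xi$ whenever $N$ is at least a known threshold $N_0=\mathrm{poly}(n/\xi)$. Frugal estimators are needed only for the prefix code.

### 2.2 Lists of permutations

A *list* $(\sigma_s)_{s\in[D]}$ of permutations of a finite set $\Omega$ defines a Markov chain, with transition operator $(Af)(p)=\frac1D\sum_sf(\sigma_sp)$. The uniform distribution $\pi$ is stationary. Let $\lambda$ denote the $\ell_2$ norm of $A$ on functions of mean zero. For symmetric $A$ put $\mathcal E_A(f)=\langle f,(I-A)f\rangle$, using counting measure. The spectral gap is at least $\gamma$ if $\mathcal E_A(f)\ge\gamma\|f-\bar f\|^2$ for all $f$, where $\bar f$ is the mean of $f$.

The next two lemmas are standard. We include proofs to fix the form in which we use them.

**Lemma 2.1.** *For every $M\ge1$ and $\mu\in(0,\frac12]$ there is a list of permutations of $[M]$ with symmetric operator and $\lambda\le\mu$. Its length is $\mathrm{poly}(1/\mu)$ and does not depend on $M$. Its members and their inverses are computable in time $\mathrm{poly}(\log (M/\mu))$.*

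*Proof.* On $\mathbb Z_k^2$, the eight maps $(x\pm2y,y)$, $(x\pm(2y+1),y)$, $(x,y\pm2x)$, $(x,y\pm(2x+1))$ have gap at least $1-5\sqrt2/8$ for every $k$ (see [6] and [11, Section 8]). Put $k=\lfloor\sqrt M\rfloor$. Place one copy of these maps on the first $k^2$ points of $[M]$ and another on the last $k^2$ points, each fixing the remaining points. Add the cyclic shifts by $\pm1$ and fourteen identities.

If $M\ge16$, the two copies cover $[M]$ and overlap in at least $M/3$ points. Let $a_i$ be the mean of $f$ on copy $i$, and let $E_i$ be the sum of $(f-a_i)^2$ over that copy. Then $E_i=O(\mathcal E_A(f))$, and the overlap gives $\frac M3(a_1-a_2)^2\le2E_1+2E_2$. Hence $\|f-a_1\|^2=O(\mathcal E_A(f))$, so the gap is at least a constant. If $M<16$, the shifts give a constant gap. The identities keep all eigenvalues at least $-\frac18$. Now take all products of $O(\log(1/\mu))$ members. □

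**Lemma 2.2 (Derandomized squaring [19]).** *Let $(\sigma_s)_{s\in[D]}$ have parameter $\lambda$, and let $(h_a)$ be the list of Lemma 2.1 on $[D]$. Then the list $(\sigma_{h_a(s)}\circ\sigma_s)_{s,a}$ has parameter at most $(1-\mu)\lambda^2+\mu$.*

*Proof.* The matrix of $(h_a)$ has entries $(1-\mu)/D+\mu C_{st}$, where $\|C\|\le1$. Writing $V_sf=f\circ\sigma_s$, the new operator is $(1-\mu)A^2+\frac\mu D\sum_{s,t}C_{st}V_sV_t$. Since the $V_s$ are isometries,
$$\Bigl|\frac1D\sum_{s,t}C_{st}\langle V_s^{-1}g,V_tf\rangle\Bigr|\le\|g\|\,\|f\| .$$
Thus the second term has norm at most $\mu$. □

## 3 The lifted chain

Recall that one chain is a *lifting* of another if merging its states, and adding up the stationary flows between the merged states, gives the flows of the other [4, 9]. We build our lifting for a tree in three steps.

**Step 1: Split the flow into units.** Replace the edge between each node $v$ and its parent by $c_v$ parallel edges. Let the *cloud* $\Omega_v$ be the set of edge ends at $v$, and let $\Omega$ be the union of the clouds. We number the points of $\Omega_v$ as $(v,t)$ with $t\in[|\Omega_v|]$; this needs only the estimates at $v$ and its children. Each leaf has a one-point cloud, which we identify with the leaf. By (1),
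$$N\le|\Omega_r|\le KN,\qquad|\Omega|\le2nKN. \tag{2}$$
Let $R$ be the involution that exchanges the two ends of every edge.

**Step 2: Mix within the clouds.** Let $H$ be the chain that applies the list of Lemma 2.1, with $\mu=\frac12$, in every cloud. Put
$$P=\tfrac14R+\tfrac14H+\tfrac12I. \tag{3}$$
This chain is given by a list of constant length. Its flow between the clouds of $v$ and its parent is proportional to $c_v$. It is therefore a lifting of the Sinclair–Jerrum chain, up to rounding of the weights and the choice of self-loops.

We bound its gap in a form that also serves for ladders.

**Lemma 3.1.** *Let $\Omega$ be partitioned into nonempty clouds indexed by a rooted tree of depth $d\ge1$. Let the involution $R$ exchange $c_v$ points of each non-root cloud $\Omega_v$ with points of the parent cloud, and fix all other points. Let $H$ be a symmetric chain that preserves each cloud and has gap at least $\gamma\in(0,1]$ on it. Suppose that, for each non-root $v$, the clouds in the subtree of $v$ contain at most $\Gamma c_v$ points. Then the chain (3) has $\lambda\le1-\gamma/(20d\Gamma)$.*

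*Proof.* Given $f$, let $g$ be the function equal on each cloud $\Omega_v$ to the mean $g_v$ of $f$ there. Write $v'$ for the parent of $v$. Cauchy–Schwarz along the paths to the root gives
$$\sum_v|\Omega_v|(g_v-g_r)^2\le d\,\Gamma\sum_{v\ne r}c_v(g_v-g_{v'})^2=d\,\Gamma\,\mathcal E_R(g).$$
Also $\mathcal E_R(g)\le2\mathcal E_R(f)+4\|f-g\|^2$ and $\|f-g\|^2\le\mathcal E_H(f)/\gamma$. Therefore
$$\|f-\bar f\|^2\le\|f-g\|^2+d\,\Gamma\,\mathcal E_R(g)\le\frac{5d\Gamma}\gamma\bigl(\mathcal E_R(f)+\mathcal E_H(f)\bigr)=\frac{20d\Gamma}\gamma\,\mathcal E_P(f).$$
The lemma follows because $P$ has no negative eigenvalues. □

For our tree, (1) allows $\Gamma=2nK$, so $\lambda\le1-1/\mathrm{poly}(n)$.

**Step 3: Keep polynomially many trajectories.** A walk long enough to mix has exponentially many trajectories. Squaring replaces them by a set small enough to enumerate. For a list $(\sigma_s)_{s\in[D]}$, a point $p$ and a set $Z$, put
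$$\widehat\pi_p(Z)=\frac1D\,\bigl|\{s:\sigma_s(p)\in Z\}\bigr| .$$

**Lemma 3.2.** *Suppose that $\Omega$ has a list of length $\mathrm{poly}(n)$, computed and inverted in time $\mathrm{poly}(n)$, with $\lambda\le1-1/\mathrm{poly}(n)$. Given $\alpha$ and $\xi$, we can construct a list $(\sigma_s)_{s\in[D]}$ with the following property. Whenever $\pi(S),\pi(Z)\ge\alpha$, all but a $\xi$ fraction of the points $p\in S$ satisfy*
$$|\widehat\pi_p(Z)-\pi(Z)|\le\xi\,\pi(Z).$$
*Both $D$ and the time to compute $\sigma_s^{\pm1}$ are $\mathrm{poly}(n/(\alpha\xi))$.*

*Proof.* Apply Lemma 2.2 with $\mu=\frac1{16}$. A bound $\lambda\le1-\gamma$ with $\gamma\le\frac34$ improves to $\lambda\le1-\frac{75}{64}\gamma$, while the length of the list grows by a constant factor. After $O(\log n)$ rounds we have $\lambda\le\lambda_0=\frac14$.

Now apply the lemma with $\mu=\lambda_j^2$ to pass from the bound $\lambda_j$ to $\lambda_{j+1}=2\lambda_j^2$, stopping once $\lambda_j\le\beta:=\alpha\xi^{3/2}$. Since $2\lambda_j=2^{-2^j}$, this phase multiplies the length by $\mathrm{poly}(1/\beta)$. Each round doubles the number of original permutations composed in a member of the list, so the time bound follows.

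Finally, $\sum_p(\widehat\pi_p(Z)-\pi(Z))^2\le\beta^2|Z|$. The number of offending points is thus at most $\beta^2|\Omega|/(\xi^2\alpha)=\xi\alpha|\Omega|\le\xi|S|$. □

The number of rounds depends only on the assumed bounds. The construction can therefore be run, with the same $D$ and the same time bound, even when the assumption on $\lambda$ is false.

**Proposition 3.3.** *Trees and dense sets have sparse labellings and frugal estimators of every accuracy $\xi$.*

*Proof.* For a tree, apply Lemma 3.2 to $P$ with accuracy $\xi/3$ and $\alpha=\xi/(4nK^2)$. Given a leaf $x$, find the least $s$ for which $\sigma_s(x)$ is a root point $(r,t)$, and put $\phi(x)=2(tD+s)$. If there is no such $s$, put $\phi(x)=2x+1$. To invert $\phi$, recover the only possible preimage, using $\sigma_s^{-1}$ for an even label, and check it by encoding it again. By (2), the lemma applies with $S=X$ and $Z=\Omega_r$. Hence $\phi(x)<2DKN$ for all but $\xi N$ leaves.

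For the estimator, assume $N\ge K/\xi$, and let $2^b$ be the largest power of two not exceeding $\xi|\Omega_r|/K$. Then $\xi N/(2K)\le2^b\le\xi N$. Choose $p$ uniformly from the first $2^b$ root points, which form a set of density at least $\alpha$. Output $|\Omega_r|\,\widehat\pi_p(X)/\widehat\pi_p(\Omega_r)$, or $0$ if the denominator vanishes. With probability at least $1-\frac23\xi$ both proportions have relative error at most $\xi/3$, and then the run is good.

For a dense set with $N\ge2^n/G$, the identity is a sparse labelling. For the estimator, assume $N\ge G/\xi$, and let $2^b$ be the largest power of two not exceeding $\xi2^n/G$. Apply Lemma 3.2, with $\alpha=\xi/(2G)$, to an expander on $[2^n]$. Output $2^n\widehat\pi_p(X)$ for a uniform $p\in[2^b]$. □

## 4 Dispensing with the estimates

**Proposition 4.1.** *Ladders have sparse labellings and frugal estimators of every accuracy $\xi$.*

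*Proof.* We use the construction of Section 3 on a path, learning its weights one level at a time.

**The chain.** Take an interval of at least two levels, with positive integer weights $w_i\le2^n$. Level $i$ has the cloud $\Omega_i=\{i\}\times X_i\times[2w_i]$. The involution $R$ exchanges
$$(i,x,t)\longleftrightarrow(i-1,\,x,\,w_{i-1}+t)\qquad\text{for }x\in X_{i-1},\ t<\min\{w_{i-1},w_i\}.$$
The chain $H$ applies, with probability $\frac12$ each, a random involution of $X_i$ to $x$, or a step of the expander of Lemma 2.1 (with $\mu=\frac12$) to $t$. Its gap on each cloud is at least $1/(4\kappa)$.

Call the weights *balanced* if the products $w_iN_i$ are within a factor $2\kappa$ of one another. In that case, let $W$ be the smallest product. Adjacent clouds exchange at least $W/\kappa$ points, while $|\Omega|\le4\kappa(m+1)W$. So Lemma 3.1 gives $\lambda\le1-1/\mathrm{poly}(n)$, and every cloud has density at least $1/(2\kappa(m+1))$.

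Let $\Theta$ be the least power of two with $\Theta\ge12m/\xi$, and let $\ell=\lceil\log_2(2\Theta/\xi)\rceil$. To each chain below we apply Lemma 3.2, with accuracy $\xi'=1/(10\Theta)$ and $\alpha=2^{-\ell}/(4\kappa(m+1))$. All the resulting lists have the same length $D$. If two proportions have relative error at most $\xi'$, then the base-two logarithm of their ratio has error at most $1/(2\Theta)$. We call an estimate with this logarithmic error *accurate*.

**Canonical weights.** For $\theta\in\{0,\frac1\Theta,\ldots,\frac{\Theta-1}\Theta\}$ put
$$e_i=\lfloor\log_2N_i+\theta\rfloor,\qquad f_i=\lfloor\log_2(N/N_i)+\theta\rfloor .$$
Note that $e_0=f_m=0$. Call $\theta$ *safe* if none of the other $2m$ quantities being rounded lies within $1/\Theta$ of an integer. At most $6m$ values of $\theta$ are unsafe, which is at most a $\xi/2$ fraction.

For safe $\theta$, rounding an accurate estimate of $N_i$ or $N/N_i$ gives $e_i$ or $f_i$ exactly. The same is true of an estimate formed as a quotient of two accurate ones. The rounding can be done exactly in polynomial time by taking $\Theta$-th powers.

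**The upward pass** takes $\theta$ and an integer $y$. Stage $j=1,\ldots,m$ starts with $e_0,\ldots,e_{j-1}$ and uses the levels $0,\ldots,j$, with weights
$$w_i=2^{e_{j-1}-e_i}\quad(i<j),\qquad w_j=1 .$$
Put $b_j=\max\{0,e_{j-1}-\ell\}$ and $p=(0,x_0,y\bmod2^{b_j})$. The stage estimates $N_j$ by $w_0\widehat\pi_p(\Omega_j)/\widehat\pi_p(\Omega_0)$, and rounds to obtain $e_j$.

**The downward pass** takes $\theta$ and an element $x\in X$. Stage $j=m-1,\ldots,0$ starts with $f_{j+1},\ldots,f_m$ and uses the levels $j,\ldots,m$, with weights
$$w_i=2^{f_i}\quad(i>j),\qquad w_j=w_{j+1}.$$
Put $p=(m,x,0)$. The stage estimates $N/N_j$ by $U_j=w_j\widehat\pi_p(\Omega_m)/\widehat\pi_p(\Omega_j)$, and rounds to obtain $f_j$. At the end the pass estimates each $N_i$ by $U_0/U_i$, where $U_m=1$, and rounds to obtain $e_i$.

A pass aborts on division by zero, or if its exponents leave $[0,n]$ or fail to be monotone. Thus it always runs in polynomial time. We say that it *succeeds* if the estimates of all its stages are accurate.

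Fix a safe $\theta$, and consider each stage as it would be run with the true exponents. Its weights are then balanced, and its possible starting points form a set of density at least $\alpha$. By Lemma 3.2, at most a $2\xi'$ fraction of these points give an inaccurate estimate. These bad sets do not depend on $x$ or $y$. By induction on the stages, an input that avoids all of them leads to the true exponents throughout. Hence each pass succeeds with probability at least
$$1-2m\xi'\ge1-\xi/60, \tag{4}$$
when $x$ is uniform in $X$, or when the $e_m$ lowest bits of $y$ are uniform, respectively.

**The estimator.** Choose $\theta$ at random and run the upward pass, drawing the bits of $y$ only when they are needed. Output the estimate of $N_m$, or $0$ after an abort. With probability at least $1-\xi$, the shift is safe and the pass succeeds. The estimate is then within $\xi N$ of $N$. Since $2^{e_m}\le2N$, the number $b$ of bits read satisfies
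$$2^b\le\Theta\max\{1,2^{e_m-\ell}\}\le\max\{\Theta,\xi N\}.$$
So we may take $N_0=\Theta/\xi$.

**The labelling.** Exponents $e_0,\ldots,e_m$ define a *final chain* on all the levels, with $w_i=2^{e_m-e_i}$, and hence a list $(\sigma_s)$. Represent a triple $(t,\theta,s)$ by the integer $z=(t\Theta+\theta\Theta)D+s$.

To *decode* $z$, run the upward pass on $\theta$ and $y=t$, and form the final chain. If $(0,x_0,t)$ is one of its points and $\sigma_s^{-1}(0,x_0,t)$ has the form $(m,x,0)$, return $x$. Otherwise fail.

To *encode* $x$, try every $\theta$. Run the downward pass and form the final chain. For each $s$ such that $\sigma_s(m,x,0)$ is a root point $(0,x_0,t)$, record the candidate $(t,\theta,s)$. Let $z$ be the least candidate that decodes to $x$, and put $\phi(x)=2z$. If there is none, put $\phi(x)=2x+1$. This map is injective, and it is inverted by decoding and encoding again.

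It remains to bound the labels. Fix a safe $\theta$ and consider the true final chain, whose weights are balanced. Let $Z$ be the set of root points $(0,x_0,t)$ for which the upward pass succeeds on $y=t$. As $t$ ranges over $[2^{e_m+1}]$, (4) shows that $Z$ contains at least half of the root cloud. By Lemma 3.2, for all but a $\xi'$ fraction of $x\in X$, some $\sigma_s(m,x,0)$ lies in $Z$.

If the downward pass also succeeds on $x$, then the encoder and the decoder build the same final chain, and the corresponding candidate decodes to $x$. This candidate is less than $2^{e_m+1}\Theta D\le4\Theta DN$. Therefore $\phi(x)<8\Theta DN$ for all but $\xi N$ elements. □

## 5 From sparse labels to numberings

We now prove the main result. We state it for subsets, as these are needed for the exact bijection.

**Theorem 5.1.** *Let $X$ be admissible, with $N=|X|$. For every $\varepsilon>0$ there is an injection $\rho:X\to\mathbb N$, computed and inverted deterministically in time $\mathrm{poly}(n/\varepsilon)$, such that $\rho(x)<N$ for all but $\varepsilon N$ elements.*

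*More generally, given a membership oracle for $A\subseteq X$, there is such an injection on $A$ with $\rho(x)<|A|$ for all but $\varepsilon N$ elements of $A$.*

The proof rests on two lemmas. The first packs a set that lies in a known interval.

**Lemma 5.2.** *Given $M$, $\eta$ and a membership oracle for $B\subseteq[M]$, there is an injection $\psi:B\to[M]$, computed and inverted deterministically in time $\mathrm{poly}(\log M,1/\eta)$, such that*
$$|\psi(B)\cap[t]|\ge\min\{t,|B|\}-4\eta M\qquad\text{for all }t\le M. \tag{5}$$

*Proof.* It suffices to send all but $4\eta M$ elements into $[|B|]$. Let $D$ be the length of the list of Lemma 2.1 for $\mu=\eta$, and put $k=D\lceil1/\eta\rceil$. If $M\le k/\eta$, read all of $B$ and sort it.

Otherwise put $u=\lfloor M/k\rfloor$ and divide $[uk]$ into $u$ blocks of length $k$. The elements of $B$ outside $[uk]$, of which there are at most $\eta M$, stay where they are. Let block $v$ contain $a_v$ elements of $B$, and let $\bar a$ be the mean of the $a_v$.

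Take the list $(h_s)_{s\in[D]}$ on $[u]$. Each block deals out its elements in increasing order, the $i$th element of block $v$ going to pile $h_{i\bmod D}(v)$. The number that block $v$ sends along $h_s$ is within $1$ of $a_v/D$ and is at most $k/D$. So the size $p_w$ of pile $w$ is at most $k$, and it is within $D\le\eta k$ of $\frac1D\sum_sa_{h_s^{-1}(w)}$. Since $\lambda\le\eta$, the latter quantities differ from $\bar a$ by at most $\eta k$ in root mean square. Hence
$$\sum_w|p_w-\bar a|\le2\eta ku .$$

Send the $j$th smallest element of pile $w$, counting from $0$, to $ju+w\in[uk]$. This map is injective, and its value is less than $|B|$ whenever $j<\lfloor\bar a\rfloor$. The number of other elements in the piles is at most $\sum_w(|p_w-\bar a|+1)\le3\eta M$. Finally, a pile can be listed by reading $D$ blocks, which gives both $\psi$ and its inverse. □

The second lemma removes the need to know the scale.

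**Lemma 5.3.** *Given an integer $G\ge1$, an accuracy $\xi$ and a membership oracle for a finite set $B\subseteq\mathbb N$, there is an injection $\psi:B\to\mathbb N$ with the following property. If $N\ge|B|$ is any positive integer such that all but $\xi N$ elements of $B$ are less than $GN$, then $\psi$ sends all but $2\xi N$ elements into $[|B|]$. The map is computed and inverted deterministically in time polynomial in $G/\xi$ and the length of the argument.*

*Proof.* Put $\Delta=\lceil G/\xi\rceil$ and $\eta=\xi/(8\Delta^2G)$. In a first round, cut $\mathbb N$ into windows at the points $\Delta^2,\Delta^4,\ldots$, and apply Lemma 5.2 inside every window. In a second round, do the same to the resulting set with cuts at $\Delta,\Delta^3,\ldots$. Let $\psi$ be the composition. Membership in the intermediate set is decided by inverting the first round, so the time bound holds.

A round reduces the number of elements below any integer $t\ge1$ by at most $4\eta\Delta^2t$. Indeed, only the window containing $t$ affects this number, that window has length at most $\Delta^2t$, and (5) applies to it.

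We may assume $|B|>\xi N$. One of the two rounds has a window $[a,a')$ with
$$a\le\xi N\qquad\text{and}\qquad GN\le a'\le\Delta^2N .$$
If $\xi N<1$, take $[0,\Delta)$. If $\Delta^i\le\xi N<\Delta^{i+1}$ with $i\ge 0$, take the window ending at $\Delta^{i+2}$.

Suppose that $c$ elements lie below $a'$ just before this round. By (5), just after it at least $\min\{|B|-a,\,c\}-4\eta\Delta^2N$ elements lie below $|B|$. Initially at least $|B|-\xi N$ elements lie below $GN$. The other round costs at most $4\eta\Delta^2GN$: use $t=GN$ if it comes first, and $t=|B|$ if it comes second. The total loss is at most $\xi N+8\eta\Delta^2GN=2\xi N$. □

*Proof of Theorem 5.1.* Take a sparse labelling $\phi$ with accuracy $\xi=\varepsilon/2$ from Proposition 3.3 or 4.1. Membership in $B=\phi(A)$ is decided by inverting $\phi$. Apply Lemma 5.3 to $B$ and put $\rho=\psi\circ\phi$. □

The same proof applies to $X=[N]$, where the identity is a sparse labelling. By applying the theorem repeatedly to its own exceptions, we obtain an exact statement.

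**Theorem 5.4.** *Let each of $X$ and $X'$ be an admissible family or an initial segment of $\mathbb N$, with elements of at most $n$ bits, and suppose that $|X|=|X'|$. Then there is a bijection $X\to X'$, with deterministic algorithms for it and its inverse that halt on every input. For every $\varepsilon>0$, each algorithm takes time $\mathrm{poly}(n/\varepsilon)$ on all but an $\varepsilon$ fraction of its inputs.*

This is average polynomial time in the sense of Levin [14]. The bijection does not depend on $\varepsilon$, and for two admissible families their common size $N$ need not be known.

*Proof.* Put $A_0=X$, $A_0'=X'$ and $\varepsilon_j=n^{-2^j}$. In stage $j\ge1$, apply Theorem 5.1 with accuracy $\varepsilon_j$ to $A_{j-1}$ and to $A'_{j-1}$, and pair the elements that receive equal labels. Let $A_j$ and $A_j'$ be the sets of unpaired elements. They have equal size. On each side at most $\varepsilon_jN$ labels below $|A_{j-1}|$ are unused, so $|A_j|\le2\varepsilon_jN$. Thus every element is eventually paired.

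Let $t_j$ bound the time needed to decide whether an element of either family is paired by stage $j$, and to find its partner if so. For some constant $C$ we have $t_0\le n^C$ and $t_j\le(n/\varepsilon_j)^Ct_{j-1}$. The exponents form a geometric series, so $t_j\le\varepsilon_j^{-5C}$.

The algorithms try $j=1,2,\ldots$ in turn. Given $\varepsilon$, the least $j$ with $2\varepsilon_j\le\varepsilon$ has $\varepsilon_j\ge\min\{n^{-2},\varepsilon^2/4\}$. All inputs outside $A_j$ and $A'_j$ are therefore handled in time $\mathrm{poly}(n/\varepsilon)$. □

We turn to prefix codes. For real $t\ge1$ put
$$L(t)=k+2-2^{k+1}/t,\qquad k=\lfloor\log_2t\rfloor .$$
The Huffman code for $N$ equally likely symbols has average length $L(N)<\log_2N+0.087$. The function $L$ is continuous and increasing, with $L(2t)=L(t)+1$ and $L((1+a)t)\le L(t)+2a$ for $a\ge0$.

A decoder that does not know $N$ must still recognize where a codeword ends. It does so by treating the first bits of the label as random bits.

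**Theorem 5.5.** *Every admissible family has a prefix code whose average length over $X$ is at most $L(N)+\varepsilon$. Encoding and decoding are deterministic, are correct for every element, and take time $\mathrm{poly}(n/\varepsilon)$.*

*Proof.* Put $\xi=\varepsilon/(20n)$. Take $\rho$ from Theorem 5.1 and a frugal estimator, both with accuracy $\xi$. If the search of Section 2.1 lists $X$, use the Huffman code. Otherwise $N\ge N_0$. Truncate the estimator so that always $b\le n$ and $\widehat N\le2^n$; good runs remain good.

To encode $x$, run the estimator on the binary digits of $z=\rho(x)$, lowest first and padded with zeros. Write down the $b$ digits that it reads, and put $J=\lfloor\widehat N/2^b\rfloor$. Take a Huffman code for $J+1$ equally likely symbols, namely the members of $[J]$ and an escape symbol, giving the escape a longest codeword. If $\lfloor z/2^b\rfloor<J$, append the codeword of $\lfloor z/2^b\rfloor$. Otherwise append the escape, followed by the $n$ bits of $x$. The decoder replays the estimator to find $b$ and $J$, so this is a prefix code. No codeword is longer than $2n+1$.

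On a good run,
$$(1-2\xi)N\le2^bJ\le(1+\xi)N\qquad\text{and}\qquad2^b(J+1)\le(1+2\xi)N .$$
Let $Z$ be the set of integers $z$ that produce a good run and satisfy $z<2^bJ$. A good run has probability $2^{-b}$ and contributes $J$ members to $Z$, so $|Z|\ge(1-\xi)(1-2\xi)N$. At most $\xi N$ members of $Z$ lie outside $[N]$. Hence $Z$ misses at most $4\xi N$ members of $[N]$, and $\rho(x)\in Z$ for all but $5\xi N$ elements $x$.

The members of $Z$ that belong to one good run have average code length at most
$$b+L(J+1)=L\bigl(2^b(J+1)\bigr)\le L(N)+4\xi .$$
Since $|Z|\le(1+\xi)N$ and $L(N)\le n$, the average length over $X$ is at most
$$(1+\xi)(L(N)+4\xi)+5\xi(2n+1)\le L(N)+20\xi n. \qquad\square$$

## 6 Lower bounds

**Theorem 6.1.** *Consider a deterministic algorithm that assigns distinct labels in $\mathbb N$ to the leaves of every tree of depth $n$ with estimates of error $\delta=1$.*

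*(a) Let $1\le q<2^{n-3}$. Even if the algorithm is told $N$, there is an instance on which at least a $1/(6q+6)$ fraction of the leaves either need more than $q$ queries or receive a label at least $N$.*

*(b) Suppose that the algorithm is not told $N$ and never makes more than $q\ge1$ queries. Put $k=\log_2(2q+2)$. Then on some instance it assigns a label at least $2^{n/k-2}N-1$.*

*Proof.* (a) Put $m=2^{n-1}$. For $Y\subseteq\{0,1\}^{n-1}$, let $T_Y$ have the leaves $y0$ for all $y$, and $y1$ for $y\in Y$. The estimate $2^i$ is valid at every node of height $i\ge1$, so only queries to leaves carry information.

Tell the algorithm that $N=3m/2$, but answer its queries according to the complete tree, stopping it if it asks more than $q$. The runs on any two leaves are both consistent with a single $T_Y$ having $|Y|=m/2$. So the runs that finish give distinct labels. It follows that at least $m/2$ leaves fail to receive a label below $3m/2$.

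Choose $\lfloor m/(2q+2)\rfloor\ge m/(4q+4)$ of these leaves. Together with their queries they involve at most $m/2$ leaves, so some $T_Y$ with $|Y|=m/2$ contains them all. On this instance the chosen runs are unchanged.

(b) Put $a=2^{1-1/k}$ and $g_i=\lceil a^i\rceil$. Consider the false oracle that answers $2g_i$ at every node of height $i\ge1$, and $1$ at every string of length $n$.

*Claim.* Any nonempty set $S$ of at most $2q+2$ strings of length $n$ is contained in a valid instance that has $N\le4a^n$ and agrees with the false oracle on all prefixes of members of $S$.

To prove the Claim, let $v$ be such a prefix, of height $i$, and let $s_v$ be the number of members of $S$ below it. Working upward, we arrange that
$$g_i\le N_v\le2a^is_v^{1/k}. \tag{6}$$
This holds at the leaves. If both children of $v$ are prefixes of members of $S$, then (6) follows from $g_i\le2g_{i-1}$ and the concavity bound $s_{v0}^{1/k}+s_{v1}^{1/k}\le a\,s_v^{1/k}$. If only the child $u$ is, place $\max\{0,g_i-N_u\}$ leaves below the other child. There is room, since this number is at most $g_{i-1}\le2^{i-1}$. Then $N_v=\max\{N_u,g_i\}$, which satisfies (6).

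As $s_v^{1/k}\le2$, we have $g_i\le N_v\le4a^i\le4g_i$, so the estimate $2g_i$ is valid. Use exact counts at all other nodes. This proves the Claim.

Now run the algorithm against the false oracle on each of the $2^n$ strings. For any two strings, apply the Claim to them and to their queries, extended to length $n$. Both runs occur in one valid instance, so the two labels differ. Some label is therefore at least $2^n-1$, and it is assigned in a valid instance with $N\le2^{n+2-n/k}$. □

The trees $T_Y$ also justify the remark in Section 1.1 about estimating $N$: after $q$ queries to the complete tree, both $N\le m+q$ and $N=2m$ remain possible.

For polynomial $q\ge n^2$, part (b) is tight up to the constant in the exponent. Fix $h=\lfloor\log_2 n\rfloor$ and reserve an interval of $K^jc_v$ labels for each node $v$ at height $jh$. By (1), the intervals of its descendants at height $(j-1)h$ fit inside its own. Treating the root in the same way, with $j=\lceil n/h\rceil$, gives every leaf a label below $K^{\lceil n/h\rceil+1}N$ using at most $2^h\lceil n/h\rceil\le n^2$ queries.

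## 7 Conclusions and future work

Polynomial-factor estimates of subtree sizes, long known to suffice for sampling, also suffice for a deterministic numbering of almost all the leaves. For ladders, rapid mixing can take the place of the estimates. At $\delta=1$ the gap between typical and worst-case leaves is large: almost all leaves can be given labels below $N$, while on some trees a few must pay $\Theta(n/\log n)$ extra bits.

The polynomials in our running times have large degree, and we have not tried to reduce it. It would be interesting to know whether a leaf can be numbered with about as many queries as are needed to sample one, and whether the momentum of [9] helps when $\delta$ is small. A second question is whether Theorem 5.4 holds with polynomial *expected* time, which the tail bound of Theorem 6.1(a) just fails to exclude. Finally, our ladders use uniform distributions, and an extension to weighted chains might cover perfect matchings.
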